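# Borrowing from many biased estimators without harming the baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a $d$-dimensional causal parameter has one unbiased estimator and $G$ competitors of unknown bias. Rothenhäusler (2020) selects among them with normalized excess loss of order $\sqrt{\log G/d}$, provided that the biases are bounded. The selected estimator can have higher risk than the unbiased baseline.

We construct an estimator that attains the optimal order $\log G/d$ with high probability and, when the variances are known, never has higher risk than the baseline. It also realizes any prescribed fraction below one of the oracle's risk reduction, however small that reduction is, once $d/\log G$ is large enough. The biases are unrestricted, the estimators may be dependent, and the errors need only be sub-Gaussian and nondegenerate. Without nondegeneracy we lose a logarithmic factor.

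For Gaussian errors with arbitrary known covariance, we show that a fraction $1-O(\log G/D)$ of the oracle's risk reduction can be guaranteed, where $D$ is an effective dimension. This order cannot be improved.

## 1 Introduction

An analyst with a trustworthy but noisy estimator often also has precise estimators that rest on doubtful assumptions. These may come from observational data, from a surrogate outcome, or from a neighbouring estimand. A rule for using them should meet three requirements.

**Tracking the oracle.** It should be almost as accurate as the best estimator on the list.

**Protecting the baseline.** Its risk should not exceed that of the trustworthy estimator, whatever the biases are.

**Keeping small gains.** If all candidates are heavily biased, the oracle gains little, and an additive remainder can exceed the whole gain. The price of adaptation should shrink with the gain.

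We show that one estimator can meet all three.

### 1.1 Related work

Our starting point is the finite-sample bound of Rothenhäusler (2020, Theorem 5). It assumes independent sub-Gaussian errors, biases of at most $c_0/\sqrt n$ in each coordinate, and $\log G\le c_1d$. The index $\bar g$ that minimizes an estimate of the risk then satisfies, with probability $1-\kappa$,

$$
\frac nd\|\hat\theta^{(\bar g)}-\theta^{(0)}\|^2\le \min_g\frac nd\|\hat\theta^{(g)}-\theta^{(0)}\|^2+C\sqrt{\frac{\log G}{d}}+6\iota_{n,d}. \tag{1}
$$

Here $\iota_{n,d}$ is the largest error of the estimated coordinate variances. The constant $C$ depends on $c_0$, $c_1$, $\kappa$ and the sub-Gaussian constants.

Faster rates are known for aggregation. Leung and Barron (2006) and Dalalyan and Salmon (2012) obtain remainders of order $\log G$ in expectation. Building on Q-aggregation (Rigollet, 2012; Dai et al., 2012), Bellec (2018) obtains this optimal order with high probability for arbitrary affine estimators of bounded operator norm. Peng (2026) treats convex and linear aggregation. These bounds are additive and do not protect the baseline.

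Shrinkage does protect it. For one biased estimator, see Green and Strawderman (1991) and Rosenman et al. (2023), which extend the work of James and Stein (1961) and Bock (1975). Fathi et al. (2022) study shrinkage towards one target under non-Gaussian noise. Closest to our aim are the minimax multiple shrinkage estimators of George (1986), recently developed further by Bhagwat et al. (2026). They shrink a spherical Gaussian observation towards several points or subspaces. Their analysis uses Gaussian marginal densities and does not cover general dependence between the candidates and the baseline.

### 1.2 Our contribution

Theorem 1 improves (1). It removes the bounds on the biases and on $G$, permits dependence between the estimators, and has the faster rate. For Gaussian errors, that rate is essentially Bellec's. The new point is that the same estimator has risk no larger than the baseline and keeps a fixed fraction of the oracle's gain. This holds in finite samples and for non-Gaussian errors.

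Theorem 2 sharpens the fraction to $1-O(\log G/D)$ for Gaussian errors with arbitrary cross-covariances. Its proof rests on a Hardy inequality for the minimum of $G$ affine norms, which to our knowledge is new.

Theorem 3 shows that both orders are optimal. Theorem 4 shows that neither the rule in (1) nor Q-aggregation protects the baseline in any dimension, so a different estimator is needed.

#### 1.2.1 Outline

Section 2 defines the estimator and Section 3 states the results. Section 4 specializes them to two causal settings. All proofs are in the supplement.

## 2 Safe targeted aggregation

### 2.1 Setting and notation

We observe

$$
\hat\theta^{(g)}=\theta^{(0)}+\delta^{(g)}+\epsilon^{(g)}\in\mathbb R^d,\qquad g=0,\dots,G.
$$

The errors are centered, $\delta^{(0)}=0$, and the other biases are arbitrary. Except in Corollary 1, we absorb the factor $\sqrt n$ into all estimators and parameters. We write $\ell=\log(eG)$. From now on, $C$ denotes an absolute constant that may change from line to line.

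Let $R(\hat\theta)=\mathbb E\|\hat\theta-\theta^{(0)}\|^2$ and $R_0=R(\hat\theta^{(0)})$. For $g\ge1$ put

$$
U_g=\hat\theta^{(g)}-\hat\theta^{(0)},\qquad s_g^2=\mathbb E\|U_g\|^2,\qquad t_g=-\mathbb E\langle\epsilon^{(0)},U_g\rangle .
$$

Then $R(\hat\theta^{(0)}+\lambda U_g)=R_0-(2\lambda t_g-\lambda^2s_g^2)$. An oracle that chooses both the candidate and its weight therefore gains

$$
\gamma^*=\max_{g}\max_{0\le\lambda\le1}\,(2\lambda t_g-\lambda^2s_g^2).
$$

The number $t_g$ does not depend on the biases. If $\sigma^{(g)}$ and $\tau^{(g)}$ are the vectors of standard deviations of $\epsilon^{(g)}$ and $\epsilon^{(g)}-\epsilon^{(0)}$, then

$$
2t_g=\|\sigma^{(0)}\|^2+\|\tau^{(g)}\|^2-\|\sigma^{(g)}\|^2. \tag{2}
$$

Let $\hat t_g$ be an estimate of $t_g$, and put $\zeta=\max_g|\hat t_g-t_g|$. Plugging the variance estimates of (1) into (2) gives $\zeta\le\frac32d\,\iota_{n,d}$.

### 2.2 The method

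Fix a threshold $\Gamma>0$ and an exponent $b\ge1$. Retain the candidates in $S=\{g\ge1:\hat t_g\ge\Gamma\}$. If $S$ is empty, return the baseline. Otherwise compute

$$
\hat\gamma_g=\max_{0\le\lambda\le1}(2\lambda\hat t_g-\lambda^2\|U_g\|^2),\qquad \hat\gamma=\max_{g\in S}\hat\gamma_g,
$$

and return

$$
\hat\theta=\hat\theta^{(0)}+\hat h,\qquad \hat h=\sum_{g\in S}w_g\lambda_gU_g. \tag{3}
$$

The probability vector $w$ and the factors $\lambda_g\in[0,1]$ are chosen in one of two ways.

**Large estimated gain, $\hat\gamma\ge\Gamma$.** Let $(w,\lambda)$ minimize

$$
\frac12\Big\|\sum_{g\in S}w_g\lambda_gU_g\Big\|^2+\sum_{g\in S}w_g\Big(\frac12\lambda_g^2\|U_g\|^2-2\lambda_g\hat t_g\Big). \tag{4}
$$

This is Q-aggregation of the segments joining the baseline to the candidates. The problem is convex in the variables $(w_g,w_g\lambda_g)$, and it determines $\hat h$ uniquely.

**Small estimated gain, $\hat\gamma<\Gamma$.** Here $\hat\gamma_g<\hat t_g$ for all $g\in S$. This forces $\|U_g\|^2>\hat t_g$ and $\hat\gamma_g=\hat t_g^2/\|U_g\|^2$. Set

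$$
\lambda_g=\frac{\hat t_g}{\|U_g\|^2},\qquad w_g=\frac{\hat\gamma_g^{\,b}}{\sum_{k\in S}\hat\gamma_k^{\,b}}. \tag{5}
$$

This is a mixture of James–Stein corrections with power weights, in the manner of George (1986). Our exponent will be of order $\log G$ rather than $d$, which makes the weights stable under non-Gaussian and dependent errors.

## 3 Theory

### 3.1 Assumptions

We use one concentration condition.

**Assumption 1.** There is a $\nu>0$ with the following property. For every $W=c_1U_g+c_2U_k$ with $c_1,c_2\in[-1,1]$, both $X=\|W\|^2$ and $X=\langle\epsilon^{(0)},W\rangle$ satisfy

$$
\mathbb P\Big[|X-\mathbb EX|>\sqrt{\nu x\,(\mathbb E\|W\|^2+\nu\ell)}+\nu x\Big]\le2e^{-x}\qquad\text{for all }x>0.
$$

Lemma 1 in the supplement verifies it, for all biases, in three cases.

- **(a)** The errors are jointly Gaussian and $\|\mathrm{Cov}(\epsilon^{(g)})\|_{\rm op}\le\eta^2$ for all $g\ge0$. Then $\nu=C\eta^2$.
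- **(b)** The vectors $(\epsilon_j^{(0)},\dots,\epsilon_j^{(G)})$ are independent over $j$, and $\mathbb E\exp(z\epsilon_j^{(g)})\le\exp(\eta^2z^2/2)$ for all $g,j,z$. Then $\nu=C\eta^2\log(e+d/\ell)$.
- **(c)** Condition (b) holds, and $\mathbb E\|\sum_gc_g\epsilon^{(g)}\|^2\ge d\sigma^2\sum_gc_g^2$ whenever at most three $c_g$ are nonzero. Then $\nu=C\eta^4/\sigma^2$.

Case (b) contains the setting of (1). Case (c) holds, for example, for independent sub-Gaussian errors when each estimator has average coordinate variance at least $\sigma^2$.

### 3.2 Finite-sample bound

**Theorem 1 (Oracle inequality without harm).** Let Assumption 1 hold, and let $\hat\theta$ be given by (3).

1. For any $\Gamma$, $b$ and any estimates $\hat t_g$, with probability at least $1-\kappa$,
$$
\|\hat\theta-\theta^{(0)}\|^2\le\min_g\min_{0\le\lambda\le1}\|(1-\lambda)\hat\theta^{(0)}+\lambda\hat\theta^{(g)}-\theta^{(0)}\|^2+2\Gamma+C\nu\log\frac{eG}{\kappa}+4\zeta .
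$$

2. There is an absolute constant $C_0$ such that the following holds. Let $A\ge2C_0$, $\Gamma=A^2\nu\ell$ and $b=A\ell$. Suppose that the $\hat t_g$ are deterministic and that $t_g\ge(1-1/A)\hat t_g$ for $g\in S$. Then
$$
R(\hat\theta)\le R_0-\Big(1-\frac{C_0}A\Big)\gamma^\circ,\qquad \gamma^\circ=\max_{g\in S}\max_{0\le\lambda\le1}(2\lambda\hat t_g-\lambda^2s_g^2),
$$
where $\gamma^\circ=0$ if $S$ is empty. In particular $R(\hat\theta)\le R_0$, with strict inequality if $S$ is nonempty.

If $\hat t_g=t_g$, then $\gamma^\circ$ is the oracle's gain over the retained candidates. It equals $\gamma^*$ when all $t_g\ge A^2\nu\ell$. For $t_g$ of order $\nu d$, this asks only that $d/\log(eG)$ exceed a constant.

The condition in part 2 is one-sided, so known lower bounds on the $t_g$ suffice to protect the baseline. If the $\hat t_g$ are independent of the estimators, part 2 applies conditionally on them.

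For comparison with (1), we restore the sample size.

**Corollary 1.** Suppose that the errors $\sqrt n\,\epsilon^{(g)}$ satisfy (a), (b) or (c). Use the corresponding $\nu$, take $A=2C_0$, and estimate $t_g$ through (2). For all biases and all $d$ and $G$, with probability at least $1-\kappa$,

$$
\frac nd\|\hat\theta-\theta^{(0)}\|^2\le\min_{0\le g\le G}\frac nd\|\hat\theta^{(g)}-\theta^{(0)}\|^2+C\nu\,\frac{\log(eG/\kappa)}d+6\iota_{n,d}.
$$

If the variances are known, then also $R(\hat\theta)\le R_0$.

The corollary is Theorem 1 divided by $d$. Even in case (b), the rate $(\ell/d)\log(e+d/\ell)$ is of smaller order than $\sqrt{\ell/d}$ as $\ell/d\to0$.

### 3.3 The optimal fraction of the gain

If the $t_g$ are of order $\nu d$, the largest useful $A$ in Theorem 1 gives the fraction $1-O(\sqrt{\ell/d})$. For Gaussian errors the square root can be removed. Candidates with $t_g\le0$ do not contribute to $\gamma^*$, so we discard them.

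**Theorem 2 (Multiplicative oracle inequality).** Let the errors be jointly Gaussian with known covariance. Suppose that $\Sigma=\mathrm{Cov}(\epsilon^{(0)})$ is invertible and that all $t_g>0$. Put

$$
B_g=-\mathrm{Cov}(U_g,\hat\theta^{(0)}),\qquad D=\min_g\frac{\operatorname{tr}B_g}{\|B_g\|_{\rm op}} .
$$

There is an estimator $\tilde\theta$ such that, for all $\theta^{(0)}$ and all biases,

$$
R_0-R(\tilde\theta)\ \ge\ \Big(1-\frac{C\log(eG)}{D}\Big)_+\gamma^* .
$$

Note that $\operatorname{tr}B_g=t_g$. The matrices $B_g$ need not be symmetric, invertible or commuting. The excess risk over the oracle is at most $C\ell\gamma^*/D$. If the $t_g$ are of order $\eta^2d$ in case (a), this is $O(\eta^2\ell)$, the usual aggregation remainder. Unlike that remainder, it tends to zero with $\gamma^*$.

### 3.4 Lower bounds

**Theorem 3 (Optimality).** Let the errors be independent, with $\epsilon^{(0)}\sim\mathcal N(0,I)$ and $\epsilon^{(g)}\sim\mathcal N(0,\omega^2I)$ for $g\ge1$, so that $D=d$. Put $k=\min(d,\lfloor\log_2G\rfloor)$, and let $\tilde\theta$ be any estimator.

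1. If $R_0-R(\tilde\theta)\ge\alpha\gamma^*$ for all parameter values, then $\alpha\le1-2k/(\pi d)$.
2. If $\omega=0$, the supremum of $R(\tilde\theta)-(R_0-\gamma^*)$ over the parameters is at least $k/(2\pi)$.

Thus the order $\log G$ in Theorems 1 and 2 is optimal for $2\le G\le2^d$. The next statement follows from a classical averaging argument. It explains why the correction (5) is never switched off.

**Theorem 4 (Rules that stop borrowing do harm).** Let $G=1$, and fix any error distribution with finite second moments. Let $h:\mathbb R^d\to\mathbb R^d$ be bounded, measurable, compactly supported and not almost everywhere zero. Then $R(\hat\theta^{(0)}+h(U_1))>R_0$ for some bias.

Suppose that the variances are known and that the candidate has smaller total variance than the baseline. The rule behind (1) then has $h(u)=u\,1\{\|u\|^2<2t_1\}$. Q-aggregation of the two estimators has $h(u)=0$ for $\|u\|^2\ge4t_1$. Theorem 4 applies to both.

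## 4 Applications

### 4.1 Data fusion

Let the baseline come from an experiment and the candidates from $G$ observational studies that are independent of it. Then $t_g=R_0$ for all $g$, so the only variance needed is the total variance of the experiment. Once $R_0\ge A^2\nu\ell$, the estimator (3) strictly improves on the experiment, however confounded the studies are. In the Gaussian case, $D=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.

### 4.2 Several estimands on one data set

Let the coordinates be effects in $d$ independent subgroups, with Gaussian errors. Suppose that $\mathrm{Cov}(\epsilon^{(0)}_j,\epsilon^{(g)}_j)=(\sigma^{(g)}_j)^2$, as happens when candidate $g$ is efficient under its own stronger assumptions. Then $B_g$ is diagonal, with entries $(\sigma_j^{(0)})^2-(\sigma_j^{(g)})^2$. Hence $D$ is the smallest ratio, over the candidates, of the total variance saving to the largest saving in one subgroup. Different candidates may help in different subgroups.

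## 5 Conclusion

Adapting to the best of many biased estimators at the optimal rate need not increase the risk over the baseline at any parameter value.

The results have limits. The constants are not optimized, and for small $d$ the tuned estimator (3) returns the baseline. Exact protection requires a bound on $\nu$ and variance information that is known or independent of the estimators. The estimator of Theorem 2 is defined through a linear partial differential equation, and we claim no efficient algorithm for it. Whether its fraction is attainable for non-Gaussian errors remains open.

## A Supplementary material

The auxiliary lemmas are stated and proved in Section A.5. We call $X$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{z(X-\mathbb EX)}\le e^{z^2\sigma^2/2}$ for all real $z$.

### A.1 Proof of Theorem 1

Put $\xi_g=\langle\epsilon^{(0)},U_g\rangle+t_g$, which is centered. By Lemma 2 there is a random variable $\Psi\ge0$ such that

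$$
|c_1\xi_g+c_2\xi_k|\le\sqrt\Psi\,\|c_1U_g+c_2U_k\|+\Psi \tag{6}
$$

for all $g,k$ and all $c_1,c_2\in[-1,1]$. It satisfies $\mathbb E\Psi^2\le C\nu^2\ell^2$, and $\Psi\le C\nu\log(eG/\kappa)$ with probability at least $1-\kappa$.

The loss of $\hat\theta^{(0)}+h$ minus that of the baseline is $L(h)=\|h\|^2+2\langle\epsilon^{(0)},h\rangle$. Write

$$
T=\sum_gw_g\lambda_g\hat t_g,\qquad M=\sum_gw_g\lambda_g^2\|U_g\|^2.
$$

Then $\|\hat h\|^2\le M$ and

$$
L(\hat h)=\|\hat h\|^2-2T+2\sum_gw_g\lambda_g(\xi_g+\hat t_g-t_g). \tag{7}
$$

**Part 1.** Fix $h'=\lambda'U_k$ with $\lambda'\in[0,1]$. It suffices to show that, for every realization,

$$
L(\hat h)\le L(h')+2\Gamma+8\Psi+4\zeta. \tag{8}
$$

Suppose first that (4) is used and that $k\in S$. For $z\in[0,1]$, mix the minimizer with the pair $(k,\lambda')$, giving the latter weight $z$, and replace the two factors attached to $k$ by their weighted mean. The result is feasible. By Jensen's inequality, its objective is at most

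$$
\tfrac12\|(1-z)\hat h+zh'\|^2+(1-z)(M/2-2T)+z(\|h'\|^2/2-2\lambda'\hat t_k).
$$

At $z=0$ this is the minimum of (4), so its derivative there is nonnegative. Rearranging gives the basic inequality of Q-aggregation (compare Bellec, 2018, Proposition 3.2):

$$
\|\hat h\|^2-2T\le\|h'\|^2-2\lambda'\hat t_k-\frac12\sum_gw_gy_g^2,\qquad y_g=\|\lambda_gU_g-h'\|.
$$

Together with (6) and (7), this yields

$$
L(\hat h)-L(h')\le\sum_gw_g\big(2\sqrt\Psi y_g+2\Psi-y_g^2/2\big)+2(1+\lambda')\zeta\le4\Psi+2(1+\lambda')\zeta .
$$

This proves (8) in the present case.

For the remaining cases, note that $L(\hat h)\le4\Psi+2\zeta$ always holds. If $S$ is empty, then $L(\hat h)=0$. Under (4), take $\lambda'=0$ above. Under (5) we have $T=M$, so (6) and (7) give

$$
L(\hat h)\le-M+2\sqrt{\Psi M}+2\Psi+2\zeta\le3\Psi+2\zeta.
$$

On the other hand, with $y=\|h'\|$,

$$
L(h')\ge y^2-2\lambda'\hat t_k-2\sqrt\Psi y-2\Psi-2\zeta\ge y^2/2-2\lambda'\hat t_k-4\Psi-2\zeta .
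$$

If $k\notin S$, then $\lambda'\hat t_k\le\Gamma$. If $k\in S$ and (5) is used, then $\lambda'\hat t_k=y\sqrt{\hat\gamma_k}\le y\sqrt\Gamma$. In both cases $y^2/2-2\lambda'\hat t_k\ge-2\Gamma$, and (8) follows.

**Part 2.** We may assume that $S$ is nonempty, so that $\gamma^\circ>0$, and that $A$ exceeds a large absolute constant. All indices now run over $S$. We must show that $\mathbb EL(\hat h)\le-(1-C/A)\gamma^\circ$.

We begin with a bound that holds for every realization. Under (5), Hölder's inequality gives

$$
\hat\gamma\ \ge\ T=M=\frac{\sum_g\hat\gamma_g^{\,b+1}}{\sum_g\hat\gamma_g^{\,b}}\ \ge\ G^{-1/(b+1)}\hat\gamma\ \ge\ (1-1/A)\hat\gamma. \tag{9}
$$

Under (4), the minimum is at most $-\hat\gamma$. Hence $\|\hat h\|^2-2T\le-\hat\gamma$ and $M\le4T$. Inserting $\lambda_g/4$ in the definition of $\hat\gamma_g$ and averaging over $w$ gives $\hat\gamma\ge T/2-M/16\ge T/4$.

In both cases, therefore,

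$$
\|\hat h\|^2-2T\le-(1-1/A)\hat\gamma,\qquad T\le4\hat\gamma,\qquad M\le16\hat\gamma.
$$

Since $\hat t_g-t_g\le\hat t_g/A$, equations (6) and (7) imply

$$
L(\hat h)\le-(1-9/A)\hat\gamma+8\sqrt{\Psi\hat\gamma}+2\Psi\le-(1-10/A)\hat\gamma+18A\Psi. \tag{10}
$$

**Case 1: $\gamma^\circ\ge\Gamma/4$.** Jensen's inequality gives $\mathbb E\hat\gamma\ge\gamma^\circ$. Moreover $A\,\mathbb E\Psi\le CA\nu\ell=C\Gamma/A\le C\gamma^\circ/A$. Taking expectations in (10) proves the claim.

**Case 2: $\gamma^\circ<\Gamma/4$.** Now $s_g^2>\hat t_g$ for all $g$. Put

$$
\lambda_g^\circ=\frac{\hat t_g}{s_g^2},\qquad\gamma_g^\circ=\frac{\hat t_g^2}{s_g^2},\qquad m=\frac{\Gamma^2}{\nu\gamma^\circ}.
$$

Then $\gamma^\circ=\max_g\gamma_g^\circ$, $m\ge4A^2\ell$ and $s_g^2\ge\nu m$.

Let $X$ be $\xi_g$ or $\|U_g\|^2-s_g^2$. Assumption 1 gives $\mathbb EX^2\le C\nu s_g^2$ and

$$
\mathbb P[|X|>z]\le2\exp\big(-z^2/(8\nu s_g^2)\big),\qquad0<z\le s_g^2. \tag{11}
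$$

Let $\mathcal E$ be the event that $|X|\le s_g^2/2$ for both choices of $X$ and all $g$. Then

$$
\mathbb P[\mathcal E^c]\le4Ge^{-m/32}\le e^{-m/64}.
$$

By (10) and the Cauchy–Schwarz inequality,

$$
\mathbb E[L(\hat h)1_{\mathcal E^c}]\le CA\nu\ell\,e^{-m/128}\le\frac{CA\nu\ell}m=\frac{C\gamma^\circ}{A^3\ell}. \tag{12}
$$

On $\mathcal E$ we have $\hat\gamma_g\le\hat t_g^2/\|U_g\|^2\le2\gamma^\circ<\Gamma$, so (5) is used. On this event define

$$
\Delta_g=\log\frac{s_g^2}{\|U_g\|^2},\qquad f_g=\lambda_g\xi_g=\lambda_g^\circ e^{\Delta_g}\xi_g,
$$

and set both variables to zero on $\mathcal E^c$. Let $\tilde w$ be the probability vector with $\tilde w_g\propto(\gamma_g^\circ)^be^{b\Delta_g}$. It agrees with $w$ on $\mathcal E$. By (7) and (9),

$$
L(\hat h)1_{\mathcal E}\le-(1-3/A)\hat\gamma1_{\mathcal E}+2\sum_g\tilde w_gf_g. \tag{13}
$$

On $\mathcal E$ we have

$$
|\Delta_g|\le2\big|\|U_g\|^2/s_g^2-1\big|,\qquad e^{\Delta_g}\le2,\qquad|e^{\Delta_g}-1|\le2|\Delta_g|.
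$$

Also $\lambda_g^\circ s_g\le\sqrt{\gamma^\circ}$. Hence (11) shows that $\mathbb E\Delta_g^2\le C/m$, that $\Delta_g$ is $C/\sqrt m$-sub-Gaussian, and that $f_g$ is $C\sqrt{\nu\gamma^\circ}$-sub-Gaussian. Since $\mathbb E\xi_g=0$,

$$
\mathbb Ef_g=\lambda_g^\circ\mathbb E[(e^{\Delta_g}-1)\xi_g]-\lambda_g^\circ\mathbb E[\xi_g1_{\mathcal E^c}]\le C\sqrt{\nu\gamma^\circ/m}.
$$

Lemma 3 now gives

$$
\mathbb E\sum_g\tilde w_gf_g\le Cb\sqrt{\nu\gamma^\circ/m}=\frac{Cb\nu\gamma^\circ}\Gamma=\frac{C\gamma^\circ}A. \tag{14}
$$

Finally, take $g$ with $\gamma_g^\circ=\gamma^\circ$. Then

$$
\mathbb E[\hat\gamma1_{\mathcal E}]\ge\gamma^\circ\mathbb E[e^{\Delta_g}1_{\mathcal E}]\ge\gamma^\circ\big(1-\mathbb E|\Delta_g|-\mathbb P[\mathcal E^c]\big)\ge(1-C/A)\gamma^\circ.
$$

Combining this with (12), (13) and (14) completes the proof. ∎

### A.2 Proof of Theorem 2

We turn the Hardy inequality of Lemma 5 into a positive supersolution, and the supersolution into an estimator. The first step follows the Allegretto–Piepenbrink principle (Cycon et al., 1987). The second goes back to Brown (1971) and Stein (1981).

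Let $C_1\ge2$ be the constant of Lemma 5. If $D\le2C_1\ell$, use the baseline. Otherwise $d\ge D>4$ and $\alpha=1-2C_1\ell/D>0$.

Put $X=\Sigma^{-1}\hat\theta^{(0)}$ and $F_g=U_g+B_gX$. The observable vector $F=(F_g)_g$ is uncorrelated with $X$, and hence independent of it. Condition on $F$ and define

$$
r(x)=\varepsilon+\min_g\frac{\|B_gx-F_g\|}{t_g},\qquad\varepsilon=\frac1{D\sqrt{R_0}},\qquad V=\frac\alpha{4r^2}.
$$

The function $V$ is bounded and Lipschitz. Let $\dot H^1$ be the completion of $C_c^\infty(\mathbb R^d)$ under $\int\|\nabla\phi\|^2$. By Lemma 5 and density,

$$
\int V\phi^2\le\vartheta\int\|\nabla\phi\|^2\quad\text{on }\dot H^1,\qquad\vartheta=\frac{\alpha}{1-C_1\ell/D}<1.
$$

Thus the identity $\int\langle\nabla\mathcal Tu,\nabla\phi\rangle=\int Vu\phi$ defines an operator $\mathcal T$ on $\dot H^1$ of norm at most $\vartheta$. For $u\ge0$, the function $\mathcal Tu$ is the Newtonian potential of $Vu$, and in particular is nonnegative.

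The function $u_0(x)=(1+\|x\|^2)^{-(d-2)/2}$ is superharmonic and lies in $\dot H^1$. Therefore $u=\sum_{i\ge0}\mathcal T^iu_0$ converges, and

$$
u\ge u_0>0,\qquad-\Delta u=Vu-\Delta u_0\ge Vu.
$$

Interior elliptic regularity gives $u\in C^2$. The terms of the series are explicit integrals, so the construction is jointly measurable in $(x,F)$. Define

$$
h=2\nabla\log u,\qquad\tilde\theta=\hat\theta^{(0)}+h(X).
$$

We have $\|h\|^2+2\operatorname{div}h=4\Delta u/u\le-4V$. Integration by parts gives, for $\phi\in C_c^\infty$,

$$
\int\|\phi h-2\nabla\phi\|^2+4\int V\phi^2\le4\int\|\nabla\phi\|^2.
$$

By smooth truncation and Fatou's lemma, this also holds when $\phi^2$ is the Gaussian density of $X$. In that case $-2\nabla\phi(x)/\phi(x)=\Sigma x-\theta^{(0)}$, which equals $\epsilon^{(0)}$ at $x=X$. Averaging over $F$, we obtain

$$
R(\tilde\theta)+\alpha\,\mathbb E\,r(X)^{-2}\le R_0.
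$$

For each $g$ we have $r(X)\le\varepsilon+\|U_g\|/t_g$. Also $t_g\le s_g\sqrt{R_0}$, so $\varepsilon\le s_g/(Dt_g)$. Jensen's inequality gives

$$
\mathbb E\,r(X)^{-2}\ge(1+1/D)^{-2}\,t_g^2/s_g^2 .
$$

Since $\gamma^*\le\max_gt_g^2/s_g^2$, the theorem holds with $C=2C_1+2$. ∎

### A.3 Proof of Theorem 3

Let $f_1,\dots,f_G$ run through the $2^k$ vectors whose first $k$ coordinates are $\pm\sqrt{2/\pi}$ and whose other coordinates vanish, with repetitions if needed. For $Z\sim\mathcal N(0,I)$,

$$
\mathbb E\min_g\|Z-f_g\|^2=dq,\qquad q=1-\frac{2k}{\pi d}.
$$

For $p>0$, use the prior $\theta^{(0)}=\sqrt p\,Z$ and $\delta^{(g)}=\sqrt p\,f_g-\theta^{(0)}$. The candidates are then independent of $(\theta^{(0)},\hat\theta^{(0)})$, so the Bayes risk is $dp/(1+p)$. The prior mean of $R_0-R(\tilde\theta)$ is therefore at most $d/(1+p)$.

Here $t_g=d$ and $s_g^2=d(1+\omega^2)+p\|Z-f_g\|^2\ge t_g$. Thus $\gamma^*=d^2/\min_gs_g^2$. By Jensen's inequality, its prior mean is at least $d/(1+\omega^2+pq)$.

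Letting $p\to\infty$ proves part 1. For part 2, take $p=1$ and note that

$$
\frac d{1+q}-\frac d2\ge\frac{d(1-q)}4=\frac k{2\pi}.\qquad∎
$$

### A.4 Proof of Theorem 4

Write $U_1=\delta+\epsilon^{(1)}-\epsilon^{(0)}$, and integrate the excess risk over $\delta\in\mathbb R^d$. By Fubini's theorem and translation invariance, the integral equals

$$
\int\|h\|^2+2\Big\langle\mathbb E\epsilon^{(0)},\int h\Big\rangle=\int\|h\|^2>0.\qquad∎
$$

### A.5 Auxiliary lemmas

**Lemma 1.** Assumption 1 holds in cases (a), (b) and (c), with the stated values of $\nu$.

*Proof.* Write $W=\mu+Y$ with $\mu=\mathbb EW$. The vector $Y=\sum_gc_g\epsilon^{(g)}$ involves at most three errors, and $\sum_g|c_g|\le4$.

The variable $X-\mathbb EX$ is the sum of a linear term and a centered quadratic term. The linear term is $2\langle\mu,Y\rangle$ or $\langle\mu,\epsilon^{(0)}\rangle$, and is $C\eta\|\mu\|$-sub-Gaussian. The quadratic term is $Q-\mathbb EQ$, where $Q=\langle Y',Y\rangle$ and $Y'\in\{Y,\epsilon^{(0)}\}$. By the Cauchy–Schwarz inequality and Chernoff's bound, it suffices to show that

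$$
\log\mathbb Ee^{z(Q-\mathbb EQ)}\le Cz^2\nu_0(\mathbb E\|Y\|^2+\nu_0\ell)\qquad\text{for }|z|\le1/(C\nu_0), \tag{15}
$$

for some $\nu_0\ge\eta^2$ of the stated order.

(a) Here $Q$ is a quadratic form in a standard Gaussian vector. Its matrix has operator norm at most $16\eta^2$ and squared Frobenius norm at most $16\eta^2\mathbb E\|Y\|^2$. Diagonalizing its symmetric part gives (15) with $\nu_0=\eta^2$.

(b) Put $Q_j=Y_j'Y_j$ and $N_j=Y_j^2+Y_j'^2$. Choose $K=C\eta^2\ge\eta^2$ with $\mathbb Ee^{N_j/K}\le2$, and let $\nu_0=2K\log(e+d/\ell)$. We have

$$
\log\mathbb Ee^{z(Q_j-\mathbb EQ_j)}\le\tfrac12z^2\,\mathbb E\big[Q_j^2e^{|zQ_j|}\big].
$$

Let $|z|\le1/\nu_0$. The event $N_j\le\nu_0$ contributes at most $C\nu_0\mathbb EY_j^2$ to the last expectation. Its complement contributes at most

$$
CK^2\,\mathbb E\big[e^{N_j/(2K)}1\{N_j>\nu_0\}\big]\le CK^2e^{-\nu_0/(2K)}\le CK^2\ell/d.
$$

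Summing over $j$ gives (15).

(c) Each $Q_j$ has subexponential norm at most $C\eta^2\|c\|$. For $|z|\le1/(C\eta^2)$, the left side of (15) is thus at most

$$
Cz^2d\eta^4\|c\|^2\le Cz^2(\eta^4/\sigma^2)\,\mathbb E\|Y\|^2.
$$

Since $\sigma\le\eta$, we may take $\nu_0=\eta^4/\sigma^2$. ∎

**Lemma 2.** Under Assumption 1, the smallest $\Psi\ge0$ satisfying (6) obeys

$$
\mathbb P[\Psi>68\nu y]\le12G^2e^{-y}\qquad\text{for all }y\ge\ell.
$$

*Proof.* Fix $g$ and $k$. For $c\in\mathbb R^2$ put $W_c=c_1U_g+c_2U_k$ and $\xi_c=c_1\xi_g+c_2\xi_k$. Define

$$
q(c)=\|W_c\|^2-\mathbb E\|W_c\|^2,\qquad N(c)^2=\mathbb E\|W_c\|^2+144\nu y\|c\|^2.
$$

For a fixed $c$, with probability at least $1-4e^{-y}$,

$$
|\xi_c|\le2\sqrt{\nu y}\,N(c),\qquad|q(c)|\le N(c)^2/6.
$$

This follows from Assumption 1 when $\|c\|=1$, and from homogeneity in general.

Apply it to an $N$-orthonormal basis $e_1,e_2$ and to $e_1+e_2$. With probability at least $1-12e^{-y}$, the matrix of $q$ in this basis has diagonal entries bounded by $1/6$ and off-diagonal entries bounded by $1/3$. On this event, for all $c$,

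$$
|q(c)|\le N(c)^2/2,\qquad|\xi_c|\le2\sqrt{2\nu y}\,N(c).
$$

The first bound gives $N(c)^2\le2\|W_c\|^2+288\nu y\|c\|^2$. Hence $|\xi_c|\le4\sqrt{\nu y}\,\|W_c\|+68\nu y$ on $[-1,1]^2$. A union bound over $(g,k)$ finishes the proof. ∎

The next lemma combines the information bound of Russo and Zou (2016) with a self-bounding argument for Gibbs weights, as in Aminian et al. (2021).

**Lemma 3.** Let finitely many $\Delta_g$ be $\sigma_1$-sub-Gaussian and let the $f_g$ be $\sigma_2$-sub-Gaussian, with arbitrary dependence. Let $w$ be the probability vector with $w_g\propto p_ge^{b\Delta_g}$, for constants $p_g>0$ and $b>0$. Then

$$
\mathbb E\sum_gw_gf_g\le\max_g\mathbb Ef_g+2b\sigma_1\sigma_2.
$$

*Proof.* By changing $p$, we may assume that the $\Delta_g$ are centered and that $\sum_gp_g=1$. Put $K=\mathbb E\,\mathrm{KL}(w\|p)<\infty$. For centered $\sigma$-sub-Gaussian variables $X_g$ and $z>0$,

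$$
z\sum_gw_gX_g\le\mathrm{KL}(w\|p)+\log\sum_gp_ge^{zX_g}.
$$

Taking expectations and optimizing over $z$ gives $\mathbb E\sum_gw_gX_g\le\sigma\sqrt{2K}$.

By Jensen's inequality, $\mathrm{KL}(w\|p)\le b\sum_g(w_g-p_g)\Delta_g$. Thus $K\le b\sigma_1\sqrt{2K}$, that is, $\sqrt{2K}\le2b\sigma_1$. Now take $X_g=f_g-\mathbb Ef_g$. ∎

The following inequality is the main step towards Theorem 2.

**Lemma 4.** Let $v_g(x)=H_gx-m_g$, $g=1,\dots,G$, be affine maps of $\mathbb R^d$ with $\|H_g\|_{\rm op}\le K$, where $K>0$. Put $\Phi_g=2\operatorname{tr}H_g-\|v_g\|^2$. Every compactly supported Lipschitz function $\phi$ satisfies

$$
4\int\|\nabla\phi\|^2\ge\int\phi^2\big(\max_g\Phi_g-CK\ell\big).
$$

*Proof.* Replacing $v_g(x)$ by $K^{-1/2}v_g(K^{-1/2}x)$ and rescaling $\phi$, we may take $K=1$ and $\int\phi^2=1$. By polar decomposition, we may multiply each $v_g$ by an orthogonal matrix so that $H_g$ is symmetric and $0\preceq H_g\preceq I$. This preserves $\|v_g\|$ and does not decrease the trace.

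We use three standard Gaussian bounds (Boucheron et al., 2013). Let $Z\sim\mathcal N(0,I)$, and consider at most $G^2$ fixed pairs $(a,P)$ with $\|P\|_{\rm op}\le2$. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda^2\le C\ell$ such that, for all these pairs,

$$
\begin{gathered}
|\langle a,Z\rangle|\le\Lambda\|a\|,\qquad|Z^\top PZ-\operatorname{tr}P|\le\Lambda\|P\|_F+\Lambda^2,\\
\Big|\|a+PZ\|-(\|a\|^2+\|P\|_F^2)^{1/2}\Big|\le\Lambda.
\end{gathered} \tag{16}
$$

These follow from a union bound and the tail inequalities for linear, quadratic and Lipschitz functions of $Z$. Since they hold simultaneously, they apply to randomly chosen pairs. We also use them conditionally on variables independent of $Z$. For a random vector $Y$, write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$, with the Frobenius norm for matrices.

Let $X$ have density $\phi^2$, and put $\rho=-2\nabla\phi(X)/\phi(X)$ and $\mathcal I=\mathbb E\|\rho\|^2=4\int\|\nabla\phi\|^2$. Let $J$ be the first index maximizing $\Phi_g(X)$. We must show that $\mathbb E\Phi_J(X)\le\mathcal I+C\ell$.

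Take $Z$ independent of $X$ and set $Y=X+Z$. Draw $J'$ from the conditional law of $J$ given $Y$, conditionally independently of $X$. Then $(Y,J')$ and $(Y,J)$ have the same law. Put

$$
N=|v_{J'}(X)-\rho|_2.
$$

*Step 1: the resampled index.* Let $\pi_g(y)=\mathbb P[J=g\mid Y=y]$ and $p_g(x)=\mathbb E\pi_g(x+Z)$. Then $p_g(X)=\mathbb P[J'=g\mid X]$ and $\nabla p_g(x)=\mathbb E[Z\pi_g(x+Z)]$. Integration by parts gives

$$
\mathbb E\langle\rho,v_{J'}(X)\rangle=\sum_g\mathbb E\operatorname{div}(p_gv_g)(X)=\mathbb E\operatorname{tr}H_{J'}+\mathbb E\langle Z,v_{J'}(X)\rangle.
$$

Expand $N^2$, use $\mathbb E\langle Z,\rho\rangle=0$, and apply (16) conditionally on $X$. This gives

$$
\mathbb E\Phi_{J'}(X)=\mathcal I-N^2-2\mathbb E\langle Z,v_{J'}(X)-\rho\rangle\le\mathcal I-N^2+C\sqrt\ell\,N. \tag{17}
$$

*Step 2: the two selected matrices are close.* For every smooth compactly supported $f$, both $\mathbb E[\rho f(Y)]$ and $\mathbb E[Zf(Y)]$ equal $\mathbb E\nabla f(Y)$. This gives the classical score identity

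$$
\bar\rho:=\mathbb E[\rho\mid Y]=\mathbb E[Z\mid Y].
$$

Put $q_g=v_g(Y)-(I+H_g)\bar\rho$, which is a function of $Y$. Then $q_{J'}=\mathbb E[v_{J'}(X)-\rho\mid Y,J']$, and hence

$$
|q_J|_2=|q_{J'}|_2\le N.
$$

Let $M_g=(I+H_g)^{-1}$. The vector

$$
M_Jv_J(Y)-M_{J'}v_{J'}(Y)=M_Jq_J-M_{J'}q_{J'}
$$

has $|\cdot|_2$-norm at most $2N$. For fixed $g,k$ and given $X$, the vector $M_gv_g(Y)-M_kv_k(Y)$ has the form $a+(M_k-M_g)Z$. The third bound in (16) therefore gives $|M_J-M_{J'}|_2\le2N+C\sqrt\ell$. Since $H_g-H_k=(I+H_g)(M_k-M_g)(I+H_k)$, we conclude that

$$
|H_J-H_{J'}|_2\le C(N+\sqrt\ell).
$$

Put $P=H_J^2-H_{J'}^2$ and $P'=H_J-H_{J'}+P$. Both have operator norm at most $2$, and both have Frobenius norm at most $3\|H_J-H_{J'}\|_F$.

*Step 3: the two selected gradients are close.* From $v_g(X)=q_g+(I+H_g)\bar\rho-H_gZ$ we obtain

$$
W:=H_Jv_J(X)-H_{J'}v_{J'}(X)=H_Jq_J-H_{J'}q_{J'}+P'\bar\rho-PZ.
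$$

By (16), $|PZ|_2\le|P|_2+C\sqrt\ell$.

To bound $P'\bar\rho$, draw $Z'$ from the conditional law of $Z$ given $Y$, conditionally independently of $(J,J')$. Then $Z'$ is standard Gaussian and $P'\bar\rho=\mathbb E[P'Z'\mid Y,J,J']$. Applying (16) to $Z'$ gives

$$
|P'\bar\rho|_2\le|P'Z'|_2\le|P'|_2+C\sqrt\ell.
$$

Altogether, $|W|_2\le C(N+\sqrt\ell)$.

*Step 4: comparing the indices.* For each $g$,

$$
\Phi_g(X)=\Phi_g(Y)+2\langle H_gv_g(X),Z\rangle+Z^\top H_g^2Z.
$$

Equality of laws gives $\mathbb E\Phi_J(Y)=\mathbb E\Phi_{J'}(Y)$ and $\mathbb E\operatorname{tr}P=0$. Given $X$, the pair $(W,P)$ takes at most $G^2$ values. By (16),

$$
\mathbb E\Phi_J(X)-\mathbb E\Phi_{J'}(X)=2\mathbb E\langle W,Z\rangle+\mathbb E[Z^\top PZ-\operatorname{tr}P]\le C\sqrt\ell\,N+C\ell.
$$

Adding (17) yields

$$
\mathbb E\Phi_J(X)\le\mathcal I-N^2+C\sqrt\ell\,N+C\ell\le\mathcal I+C\ell.\qquad∎
$$

**Lemma 5 (Hardy inequality).** Let $v_g(x)=H_gx-m_g$ with $\operatorname{tr}H_g=1$ and $\|H_g\|_{\rm op}\le1/D$. For $\varepsilon>0$ put $r=\varepsilon+\min_g\|v_g\|$. There is an absolute constant $C_1$ such that every compactly supported Lipschitz function $\phi$ satisfies

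$$
4\int\|\nabla\phi\|^2\ge\Big(1-\frac{C_1\ell}D\Big)\int\frac{\phi^2}{r^2}.
$$

*Proof.* We may assume that $D/\ell$ exceeds a large constant, since the claim is otherwise trivial. For $\mu>0$, Lemma 4 applied to the maps $\mu v_g$ gives

$$
4\int\|\nabla\phi\|^2\ge\int\phi^2(2\mu\beta-\mu^2r^2),\qquad\beta=1-C\ell/D>0. \tag{18}
$$

We localize in $\log r$ by the IMS formula (Cycon et al., 1987). Let $\chi$ be the triangular function supported on $[-D^{-1/2},D^{-1/2}]$ with $\int\chi^2=1$. Then $\int\chi\chi'=0$ and $\int\chi'^2=3D$. Put $\phi_z=\phi\cdot\chi(\log r-z)$. Since $r$ is $1/D$-Lipschitz, almost everywhere

$$
\int\phi_z^2\,dz=\phi^2,\qquad\int\|\nabla\phi_z\|^2\,dz\le\|\nabla\phi\|^2+\frac{3\phi^2}{Dr^2}.
$$

Apply (18) to $\phi_z$ with $\mu=\beta e^{-2z}$. On the support of $\phi_z$,

$$
2\mu\beta-\mu^2r^2=\frac{\beta^2}{r^2}\Big(1-(1-r^2e^{-2z})^2\Big)\ge\frac{\beta^2(1-C/D)}{r^2}.
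$$

Integrating over $z$ gives

$$
4\int\|\nabla\phi\|^2\ge\Big(\beta^2(1-C/D)-\frac{12}D\Big)\int\frac{\phi^2}{r^2},
$$

which proves the lemma. ∎
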